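# The Phase Transition of Convex Recovery From Sparsely Corrupted Sub-Gaussian Measurements in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the phase transition of convex recovery from sparsely corrupted measurements when the rows of the sensing matrix are i.i.d. from an arbitrary centered isotropic sub-Gaussian distribution, and the signal dimension is at most proportional to the number of measurements. The transition is not universal in this class. We show that it is nevertheless sharp for every signal norm, for both the constrained and the partially penalized procedures, and we locate it by a variational formula. The main tool is an asymptotically exact min–max formula for convex programs on a ball whose loss is Lipschitz in the $\ell_1$ norm. In the same dimensional regime, it needs only independent rows whose marginals have bounded moments of some order above four. The scalar parameters of the Gaussian theory are replaced by functions of the row.

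## I. Introduction

In corrupted sensing one observes
$$y=\Phi x^\star+v^\star+z,\tag{1}$$
where $\Phi\in\mathbb R^{m\times n}$ is known, the signal $x^\star\ne0$ and the corruption $v^\star$ are structured, and $z$ is noise. Let $f$ and $g$ be norms adapted to the two structures. If $\|z\|_2\le\delta$, one may use the constrained procedure
$$\min_{x,v} f(x)\quad\text{s.t.}\quad g(v)\le g(v^\star),\ \ \|y-\Phi x-v\|_2\le\delta,\tag{2}$$
its counterpart with the roles of signal and corruption exchanged, or the partially penalized procedure
$$\min_{x,v} f(x)+\lambda g(v)\quad\text{s.t.}\quad \|y-\Phi x-v\|_2\le\delta.\tag{3}$$
A third choice is the fully penalized procedure
$$\min_{x,v}\tfrac12\|y-\Phi x-v\|_2^2+\tau_1f(x)+\tau_2g(v).\tag{4}$$

Chen and Liu [1] analyze these procedures for $\Phi=A/\sqrt m$, where the rows $X_1,\dots,X_m$ of $A$ are independent and
$$\mathbb EX_i=0,\qquad \mathbb EX_iX_i^T=I_n,\qquad \|X_i\|_{\psi_2}\le K.\tag{5}$$
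Their sufficient sample sizes contain a factor $CK^4$. Their experiments suggest replacing it by one, and they ask for a phase transition theory of (2) and (3) under sub-Gaussian measurements.

Under (5) alone, the answer cannot be the Gaussian threshold. If each row is zero with probability $1/2$ and $\mathcal N(0,2I_n)$ otherwise, half of the measurements say nothing about $x^\star$. Rows of nearly equal length can behave just as differently, for example when each is supported on one of two halves of the coordinates. A complete answer must therefore show that a sharp transition exists for every row distribution, and must describe how its location depends on that distribution.

### A. Contribution

Throughout we assume
$$n\le\Lambda m\quad\text{for a fixed constant }\Lambda.\tag{6}$$

- We prove a min–max formula for the value of a convex program on a ball with an $\ell_1$-Lipschitz loss (Theorem 1). It holds for arbitrary independent rows with marginal moments of order $p>4$. Neither the regularizer nor the loss has to be separable.
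- For sparse corruption, i.i.d. rows satisfying (5), and any norm $f$, we prove that (2) and (3) pass from stable recovery to noiseless failure within a window of $o(m)$ corrupted entries, and we locate the window (Theorem 3). This answers the question of [1] for sparse corruption under (6).
- For corruption norms whose subgradients have bounded entries, we obtain a dichotomy for stable recovery, up to an arbitrarily small fraction of additional clean measurements (Theorem 2). For $g\le\|\cdot\|_1$, we also determine the error of (4) when a ridge term is added (Theorem 4).

Our results give no rate of convergence. They do not cover $n\gg m$ or the nuclear norm as a corruption penalty.

### B. Related Work

*1) Gaussian and Orthogonal Measurements:* Sharp thresholds for these ensembles are developed in [2]–[6]. They rest on integral geometry or on Gordon's inequality [7], which also gives exact errors of convex estimators [8]. Theorem 1 is modeled on the formula of [8].

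*2) Universality:* Gaussian predictions have been proved for independent entries [9], [10], including decoding from sparse errors [10]. They have also been proved for dependent entries under concentration or central limit hypotheses [11], [12]. These hypotheses do not follow from (5).

*3) Beyond Universality:* Exact results are known for elliptical-type rows [13], for finitely many Gaussian blocks [14], and for certain random feature models [15]. Min–max and surrogate descriptions of non-Gaussian risk minimization are studied in [16], [17]. To our knowledge, no earlier result gives a sharp threshold for every ensemble in (5).

Our proof uses a leave-one-out expansion, as in [13], and a two-sided interpolation in the spirit of Guerra [18], with adaptively chosen parameters as in [19]. The new point is that the effect of one row is governed by a deterministic quadratic form of that row, which need not concentrate. The passage from optimal values to stable recovery uses Mendelson's small-ball argument [20].

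### C. Organization

Section II collects preliminaries. Section III states the min–max formula, and Section IV applies it to recovery. Section V concludes. The formula is proved in the appendices.

## II. Preliminaries

We write $\mathbb B_2^n$ for the Euclidean unit ball and $h$ for a standard Gaussian vector in $\mathbb R^n$, independent of $A$. The Gaussian width is $\omega(\mathcal T)=\mathbb E\sup_{a\in\mathcal T}\langle h,a\rangle$. The symbol $c_K$ denotes positive constants depending only on $K$. "With high probability" means with probability $1-o(1)$ as $m\to\infty$, uniformly in everything except the constants declared fixed.

### A. Convex Analysis

A *flat loss* is a convex function $\ell:\mathbb R^d\to\mathbb R$ with $|\ell(w)-\ell(w')|\le\|w-w'\|_1$. Its conjugate $\ell^*$ is infinite outside $[-1,1]^d$. For $r\in[0,\infty)^d$, its *Moreau envelope* is
$$\ell_r(w)=\min_{w'}\Big\{\ell(w')+\sum_i\frac{(w_i-w_i')^2}{2r_i}\Big\}=\max_u\Big\{\langle u,w\rangle-\ell^*(u)-\frac12\sum_ir_iu_i^2\Big\},\tag{7}$$
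where $r_i=0$ forces $w_i'=w_i$. The envelope is jointly convex in $(w,r)$, is $1$-Lipschitz in each $w_i$, and is $\frac12$-Lipschitz in each $r_i$. The minimizer satisfies $|w_i-w_i'|\le r_i$. The envelope of the absolute value is the Huber function
$$\operatorname{hub}_r(w)=\max_{|t|\le1}\{tw-rt^2/2\}.$$

The following fact is immediate from the quadratic growth of a strongly convex function around its minimizer.

**Fact 1.** Let $H_0,H_1$ be closed, proper and $\alpha$-strongly convex, with a common domain and with minimizers $x_0,x_1$. Let $J$ be $L$-Lipschitz. Then
$$0\le H_0(x_0)+J(x_0)-\min(H_0+J)\le \frac{L^2}{2\alpha},$$
$$\alpha\|x_0-x_1\|_2^2\le (H_0-H_1)(x_1)-(H_0-H_1)(x_0).$$

**Fact 2 (Minimax theorem [21]).** Let $\mathcal M$ be a real convex–concave function on a product $\mathcal X\times\mathcal K$ of convex sets, where $\mathcal K$ lies in a Hilbert space. If all superlevel sets of every $\mathcal M(x,\cdot)$ are weakly compact, then $\inf_{\mathcal X}\sup_{\mathcal K}\mathcal M=\sup_{\mathcal K}\inf_{\mathcal X}\mathcal M$.

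### B. High-Dimensional Probability

We use the Efron–Stein, Gaussian Poincaré, bounded differences, symmetrization and contraction inequalities in their standard forms [22].

**Fact 3 ([23]).** Under (5), the following hold.

1. $\|A\|\le CK^2(\sqrt m+\sqrt n)$ with probability at least $1-2e^{-m}$.
2. $\mathbb E\min\{|\langle X_i,a\rangle|,1\}\ge c_K$ for every unit vector $a$.
3. For independent random signs $\varepsilon_i$ and bounded $\mathcal T$, we have $\mathbb E\sup_{a\in\mathcal T}\langle\sum_{i\le k}\varepsilon_iX_i,a\rangle\le CK\sqrt k\,\omega(\mathcal T)$.

Part 2 follows from the Paley–Zygmund inequality, and part 3 from Talagrand's comparison theorem.

## III. A Min–Max Formula for Matrices With Independent Rows

In this section the rows are independent, and (5) is weakened to
$$\mathbb E|\langle X_i,a\rangle|^p\le K^p\|a\|_2^p\quad\text{for all }a\text{ and }i,\text{ with a fixed }p>4.\tag{8}$$
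Let $F$ be a closed proper convex function with domain in $\mathbb B_2^n$. Let $\ell$ be a flat loss on $\mathbb R^m$, and let $\sigma\in[0,1]$. We study
$$P=\min_x\big\{F(x)+\sigma\sqrt m\,\langle h,x\rangle+\ell(Ax)\big\}.$$

A *weight profile* $\beta$ consists of $m$ Borel functions $\beta_i:\mathbb R^n\to[0,1]$. It defines a Gaussian vector
$$\xi\sim\mathcal N\Big(0,\ \sigma^2mI_n+\sum_i\mathbb E\big[\beta_i(X_i)^2X_iX_i^T\big]\Big).$$
A *smoothing profile* $q$ consists of $m$ bounded Borel functions $q_i:\mathbb R^n\to[0,\infty)$. Inside expectations, $\beta_i$ and $q_i$ are evaluated at $X_i$. Define
$$P^*=\sup_\beta\inf_{q,\,x}\Big\{\mathbb E\big[F(x)+\langle\xi,x\rangle\big]+\mathbb E\,\ell_q\big(\langle X_1,x^1\rangle,\dots,\langle X_m,x^m\rangle\big)+\frac12\sum_i\mathbb E\,q_i\beta_i^2\Big\}.\tag{9}$$
Here $x$ ranges over Borel functions of $\xi$ with $\mathbb EF(x)<\infty$. The vectors $x^1,\dots,x^m$ are copies of $x$, independent of each other and of the rows.

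If $\ell(w)=\sum_i\ell^i(w_i)$, the infimum over $x$ can be taken pointwise, and
$$P^*=\sup_\beta\inf_q\Big\{\mathbb E_\xi\min_x\Big[F(x)+\langle\xi,x\rangle+\sum_i\mathbb E_{X_i}\ell^i_{q_i}(\langle X_i,x\rangle)\Big]+\frac12\sum_i\mathbb E\,q_i\beta_i^2\Big\}.\tag{10}$$
As in the definition of Gaussian width, the inner program then depends on a single Gaussian vector and on no random matrix.

**Theorem 1 (Min–Max Formula).** *Under (6) and (8),*
$$\mathbb E|P-P^*|\le\epsilon_m\,m,$$
*where $\epsilon_m\to0$ is a sequence depending only on $p$, $K$ and $\Lambda$.*

*Proof.* See Appendix B. ∎

**Remark 1.** For Gaussian rows and constant profiles, (10) has the form familiar from [8]. In general, the proof identifies $\beta_i(X_i)^2$ with the conditional mean square of the dual variable of row $i$, and $q_i(X_i)$ with the effect of that row on its own fitted value.

**Remark 2.** Neither the moment condition nor flatness can simply be dropped. Take $\sigma=0$ and $n=4m$.

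- Let the rows be uniform on $\{\pm\sqrt n\,e_j\}$, let $\ell(w)=\sum_iw_i$, and let $F$ be the convex indicator of $[-n^{-1/2},n^{-1/2}]^n$. The rows are isotropic, but $P\ge-m$ while $P^*=-\sqrt{8/\pi}\,m$.
- Let $\ell(w)=\sqrt m\,w_1$, let $F$ be the convex indicator of $\mathbb B_2^n$, and let $X_1$ be zero or $\mathcal N(0,2I_n)$ with equal probability. Then $P=-\sqrt m\|X_1\|_2$ fluctuates on the scale $m$, so no deterministic formula exists.

## IV. Recovery From Corrupted Sub-Gaussian Measurements

We now assume (5) and (6), with $K$ and $\Lambda$ fixed.

### A. Recovery via Constrained and Partially Penalized Optimization

Let $f'(a)=\max_{u\in\partial f(x^\star)}\langle u,a\rangle$, and define $g'$ in the same way at $v^\star$. Define $\phi$ as follows.

- For the constrained procedures, $\phi(a)=0$ if $f'(a)\le0$, and $\phi(a)=\infty$ otherwise.
- For (3), $\phi=(\sqrt m/\lambda)f'$.

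In both cases the recovery error lies in the cone $\mathcal C=\{(a,b):\phi(a)+g'(\sqrt m\,b)\le0\}$. The restricted singular value of the extended sensing matrix is
$$\varsigma=\inf\{\|\Phi a+b\|_2:\ (a,b)\in\mathcal C,\ \|(a,b)\|_2=1\}.$$
As observed in [1], feasibility of the true pair and of the solution gives
$$\|(\hat x-x^\star,\hat v-v^\star)\|_2\le2\delta/\varsigma.\tag{11}$$
We say that a procedure *fails* if $(x^\star,v^\star)$ is not a solution when $z=0$ and $\delta=0$.

**Condition 1.** $\partial g(v^\star)\subseteq[-1,1]^m$.

This holds whenever $g\le\|\cdot\|_1$. Examples are weighted and sorted $\ell_1$ norms with weights at most one, and block norms.

Let $\Gamma(\sigma)=-P^*/m$, where $P^*$ is given by (9) with $\ell(w)=g'(-w)$ and with $F$ the restriction of $\phi$ to $\mathbb B_2^n$.

**Theorem 2 (General Corruption).** *Assume Condition 1. Fix $\varepsilon\in(0,1]$ and $\eta>0$, and let $\sigma\in(0,1]$. Each of the following holds with high probability, with $c,C>0$ depending only on $K$ and $\Lambda$.*

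1. *If $\Gamma(0)\ge\eta$, the procedure fails.*
2. *If $\Gamma(\sigma)\ge\eta$ and $\operatorname{dist}(0,\partial g(v^\star))\ge\kappa\sqrt m>0$, then $\varsigma\le C\sigma/\kappa$.*
3. *Suppose $\Gamma(\sigma)\le\eta\le c_K\min\{\varepsilon,\sigma\sqrt\varepsilon\}$. Append $k\in[\varepsilon m,m]$ uncorrupted measurements from the model (5), and extend $g$ by adding the $\ell_1$ norm of the new coordinates. Then the enlarged problem has $\varsigma\ge c\eta$.*

*Proof.* Put $\Delta(a)=\phi(a)+g'(-Aa)$. This function is convex and positively homogeneous, and
$$P=\min_{\|a\|_2\le1}\{\Delta(a)+\sigma\sqrt m\langle h,a\rangle\}.$$

1) By Theorem 1, with high probability some $a$ has $\Delta(a)<0$. For (3), the feasible direction $(a,-\Phi a)$ then strictly decreases the objective. In the constrained case, $f'(a)\le0$ and $g'(-\Phi a)<0$. Subtracting a small multiple of $x^\star$ from $a$ makes both derivatives negative, so both constrained procedures fail.

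2) With high probability $P<0$ and $\|h\|_2\le C\sqrt m$. By homogeneity, some unit vector $a$ has $\Delta(a)\le C\sigma m$. Choose a unit vector $d$ with $g'(d)=-\operatorname{dist}(0,\partial g(v^\star))$, and set $b=-\Phi a+(C\sigma/\kappa)d$. Then $(a,b)\in\mathcal C$, its norm is at least one, and $\|\Phi a+b\|_2=C\sigma/\kappa$.

3) By Theorem 1, with high probability $A$ satisfies $\mathbb E_hP\ge-2\eta m$. Fix such an $A$. Evaluating the objective at a fixed point shows that $\Delta\ge-2\eta m$ on $\mathbb B_2^n$. Restricting the minimum to
$$\mathcal Z=\{a\in\mathbb B_2^n:\Delta(a)\le\eta m\}$$
shows that $\omega(\mathcal Z)\le3\eta\sqrt m/\sigma$.

Let $A'$ contain the new rows $X_i'$, and let $\chi(t)=\min\{|t|,1\}$. Symmetrization, contraction and Fact 3 give
$$\mathbb E\sup_{a\in\mathcal Z}\sum_{i\le k}\big[\mathbb E\chi(\langle X_i',a\rangle)-\chi(\langle X_i',a\rangle)\big]\le CK\sqrt{km}\,\eta/\sigma\le\frac{CK\eta}{\sigma\sqrt\varepsilon}\,k,$$
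with $C$ absolute. By bounded differences, the supremum exceeds its mean by at most $o(k)$ with high probability. Fact 3 and the bound on $\eta$ therefore give $\|A'a\|_1\ge3\eta m$ for all unit vectors $a\in\mathcal Z$. Unit vectors outside $\mathcal Z$ have $\Delta(a)>\eta m$. Hence
$$\Delta(a)+\|A'a\|_1\ge\eta m\|a\|_2\quad\text{for all }a.$$

Let $\tilde\Phi$ be the enlarged matrix, still normalized by $\sqrt m$. Let $(a,b)$ lie in the enlarged cone, and put $e=\tilde\Phi a+b$. By Condition 1,
$$0\ge\eta m\|a\|_2-\sqrt m\,\|e\|_1\ge\eta m\|a\|_2-\sqrt2\,m\|e\|_2.$$
Also $\|b\|_2\le\|e\|_2+\|\tilde\Phi\|\|a\|_2$, and $\|\tilde\Phi\|\le C$ with high probability. Thus $\|(a,b)\|_2\le C\|e\|_2/\eta$. ∎

### B. The Sharp Threshold for Sparse Corruption

Let $g=\|\cdot\|_1$, and let the rows be i.i.d. copies of $X$. For $0\le s\le m$, define
$$\Gamma_s=\frac1m\inf_\beta\sup_q\Big\{\mathbb E_\xi\max_{\|a\|_2\le1}\Big[\langle\xi,a\rangle-\phi(a)-(m-s)\,\mathbb E_X\operatorname{hub}_{q(X)}(\langle X,a\rangle)\Big]-\frac{m-s}2\,\mathbb E\,q(X)\beta(X)^2\Big\}.\tag{12}$$
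Here $\beta:\mathbb R^n\to[0,1]$ and the bounded $q:\mathbb R^n\to[0,\infty)$ are single Borel functions, and
$$\xi\sim\mathcal N\big(0,\ sI_n+(m-s)\,\mathbb E[\beta(X)^2XX^T]\big).$$

**Theorem 3 (Phase Transition).** *Fix $0<\varepsilon\le1/4$ and $0<\eta\le c_K\varepsilon$. Let $f$ be any norm, and let $v^\star$ have $s$ nonzero entries, with arbitrary fixed positions and values. For either constrained procedure, and for (3) with any $\lambda>0$, the following hold with high probability.*

1. *If $\Gamma_{s'}\ge\eta$ for some $s'\le s$, the procedure fails.*
2. *If $s+\lceil\varepsilon m\rceil\le m$ and $\Gamma_{s+\lceil\varepsilon m\rceil}\le\eta$, the recovery error is at most $C\delta/\eta$ for all $\|z\|_2\le\delta$, where $C=C(K,\Lambda)$. In particular, noiseless recovery is exact.*

*Consequently, let $s^*=\min\{s:\Gamma_s\ge\eta\}$, with $s^*=m+1$ if this set is empty. Then recovery fails for $s\ge s^*$ and is stable for $s<s^*-\lceil\varepsilon m\rceil$.*

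*Proof.* We first simplify (10).

A corrupted row has loss $\pm w$, whose envelope is $\pm w-q_i/2$. The linear term has mean zero. The infimum of $\frac12\mathbb Eq_i(\beta_i^2-1)$ over $q_i$ is $-\infty$ unless $\beta_i=1$ almost surely. So the only effect of a corrupted row is to add $I_n$ to the covariance of $\xi$.

The clean rows have loss $|w|$. The infimum in (9) is concave in $\beta$ (Appendix B, Step 1) and symmetric in the clean indices, so their weights may be taken equal. For equal weights, convexity in $q$ allows their smoothing functions to be taken equal as well.

Now consider a problem with $m'$ rows, of which $s_0$ are corrupted and $m-s_1$ are clean, and suppose $\sigma^2m'=s_1-s_0$. The preceding two paragraphs show that its auxiliary value is
$$P^*=-m\Gamma_{s_1}.\tag{13}$$

1) Corrupting a clean row replaces $|w|$ by $\pm w$, which can only decrease $\Delta$. Apply Theorem 1 and (13), with $\sigma=0$, to a corruption pattern obtained by keeping $s'$ of the $s$ entries. With high probability $\Delta$ takes a negative value. This implies failure, as in Theorem 2.

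2) Set aside $k=\lceil\varepsilon m\rceil$ clean rows. For large $m$, the remaining number $m'=m-k$ is at least $m/2$. Choose $\sigma^2=k/m'\in[\varepsilon,1]$. By (13), the reduced problem has $\Gamma(\sigma)=(m/m')\Gamma_{s+k}\le2\eta$.

Part 3 of Theorem 2 applies to the reduced problem, and the enlarged problem is the original one. Normalizing by $\sqrt{m'}$ instead of $\sqrt m$, with $\phi$ unchanged, only rescales $\lambda$ and $b$ by bounded factors. The claim follows from (11). ∎

Since $\varepsilon$ is arbitrary, the window has width $o(m)$. The theorem also shows how to choose $\lambda$: a value maximizing $s^*$ tolerates the most corruption, up to this window.

Particular choices in (12) give explicit bounds in which $K$ does not appear. Define
$$\omega_X=\omega\big(\{a:\ f'(a)\le0,\ \mathbb E|\langle X,a\rangle|\le1\}\big).$$

**Corollary 1.** *In the setting of Theorem 3, with high probability the constrained procedures are stable if $m-s\ge\sqrt m\,\omega_X+\varepsilon m$, and fail if $m-s\le\sqrt s\,\omega_X-\varepsilon m$.*

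*Proof.* Let $S(h)$ be the supremum whose mean is $\omega_X$. Since $c_K\|a\|_2\le\mathbb E|\langle X,a\rangle|\le\|a\|_2$, we have $\operatorname{Var}S\le c_K^{-2}$.

Taking $\beta=1$ in (12) and using $\operatorname{hub}_q(w)+q/2\ge|w|$ gives
$$m\Gamma_s\le\mathbb E\big(\sqrt m\,S-(m-s)\big)_+\le\big(\sqrt m\,\omega_X-(m-s)\big)_++\sqrt m/c_K.$$
Taking $q=0$, and using Jensen's inequality to reduce the covariance of $\xi$ to $sI_n$, gives
$$m\Gamma_s\ge c_K\big(\sqrt s\,\omega_X-(m-s)\big).$$
Apply Theorem 3 with a sufficiently small fixed $\eta$. ∎

When $\omega_X/\sqrt m$ is small, the two bounds agree to first order. The critical fraction of clean measurements is then approximately $\omega_X/\sqrt m$.

### C. Recovery via Fully Penalized Optimization

Add $\frac{\tau_0}2\|x\|_2^2$ to the objective in (4), and let $\hat x$ be the signal estimate. For $r_0>0$, define
$$F(a)=\frac{\tau_1f(x^\star+r_0\sqrt m\,a)+\frac{\tau_0}2\|x^\star+r_0\sqrt m\,a\|_2^2}{\tau_2r_0}\quad\text{on }\mathbb B_2^n,$$
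$$\ell(w)=\frac1{\tau_2r_0}\min_v\Big\{\tfrac12\|v^\star+z-r_0w-v\|_2^2+\tau_2g(v)\Big\}.$$
Let $P^*(t)$ be the value (9) for $F+tm\|\cdot\|_2$, this loss, and $\sigma=0$.

**Theorem 4 (Fully Penalized Recovery).** *Suppose that $g\le\|\cdot\|_1$, that $\|x^\star\|_2\le\Lambda\sqrt m$, and that $z$ is deterministic. Fix $\tau_0,\tau_2,t>0$, and let $\tau_1\ge0$ be arbitrary. There is $r_0=r_0(K,\Lambda,\tau_0,\tau_2)$ such that, with high probability,*
$$\left|\frac{\|\hat x-x^\star\|_2}{\sqrt m}-r_0\,\frac{P^*(t)-P^*(0)}{tm}\right|\le\frac{\tau_2}{\tau_0}\,t.$$

*Proof.* After minimization over $v$, the data term is $\tau_2$-Lipschitz in the $\ell_1$ norm of the residual. Comparison with $x=0$ gives $\|\hat x\|_2\le2\tau_2\|A\|/\tau_0$. For large $r_0$, Fact 3 shows that $\hat a=(\hat x-x^\star)/(r_0\sqrt m)$ lies in $\mathbb B_2^n$ with high probability.

On this event $\hat a$ minimizes $F(a)+\ell(Aa)$, which is $(\tau_0r_0m/\tau_2)$-strongly convex. Apply Fact 1 with $J=tm\|\cdot\|_2$, and apply Theorem 1 to the two optimal values. ∎

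## V. Conclusion

We have shown that, in the proportional regime, convex recovery from sparse corruption has a sharp phase transition for every i.i.d. isotropic sub-Gaussian row ensemble. Its location is given by a Gaussian variational problem whose parameters are functions of the row. It remains open to treat $n\gg m$, to include low-rank corruption, and to find the width of the transition.

## Appendix A: Two Elementary Facts

**Fact 4.** Let $U$ and $Z$ be independent square-integrable random elements of a separable Hilbert space, with independent copies $U'$ and $Z'$. Then
$$\mathbb E\langle U,Z\rangle^2\le\big(\mathbb E\langle U,U'\rangle^2\big)^{1/2}\big(\mathbb E\langle Z,Z'\rangle^2\big)^{1/2}.$$

This is the Cauchy–Schwarz inequality for the Hilbert–Schmidt operators $\mathbb E\,U\otimes U$ and $\mathbb E\,Z\otimes Z$.

**Fact 5.** Let $a(X,t)$ and $b(X,t)$ be jointly measurable and nondecreasing in $t\in(0,1)$, with $|b|\le1$. There is a measurable family of convex $1$-Lipschitz functions $\theta_X$ on $\mathbb R$ with $b(X,t)\in\partial\theta_X(a(X,t))$.

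Indeed, extend $b$ to $t\in[0,1]$ by limits and set
$$\theta_X(z)=\int_0^zb\big(X,\operatorname{Leb}\{t:a(X,t)\le w\}\big)\,dw.$$
The integrand is nondecreasing. It is at least $b(X,t)$ for $w\ge a(X,t)$, and at most $b(X,t)$ otherwise.

## Appendix B: Proof of Theorem 1

We may assume $p\le6$. The proof exchanges the rows one at a time, once for each direction of the inequality.

**Step 1: A saddle-point form of $P^*$.** Let $\mu_i$ be the law of $X_i$. Let $\Omega$ be a standard probability space, independent of $A$, carrying $h$ and isonormal Gaussian processes $W_i$ on $L^2(\mu_i)$, all independent. Apply $W_i$ coordinatewise to the function $X\mapsto\beta_i(X)X$, and call the result $\xi_i$. Then
$$\xi(\beta)=\sigma\sqrt m\,h+\sum_i\xi_i$$
has the law required in (9), and it is affine in $\beta$.

Let $\mathcal X=\{x\in L^2(\Omega;\mathbb R^n):\mathbb EF(x)<\infty\}$. Take further independent samples $\omega_1,\dots,\omega_m$ from $\Omega$, and put $Z_i(x)=\langle X_i,x(\omega_i)\rangle$. The infimum in (9) is unchanged if $x$ ranges over $\mathcal X$, since conditioning $x$ on $\xi(\beta)$ does not increase the objective.

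Let $u$ range over $\mathbb R^m$-valued functions of $(X_i,\omega_i)_{i\le m}$ with $\mathbb E\ell^*(u)<\infty$. These satisfy $|u_i|\le1$. Define
$$\mathcal M(x;\beta,u)=\mathbb E\big[F(x)+\langle\xi(\beta),x\rangle\big]+\mathbb E\Big[\sum_iu_iZ_i(x)-\ell^*(u)\Big].$$
By (7) and measurable selection, the objective in (9) equals
$$\sup_u\Big\{\mathcal M(x;\beta,u)+\tfrac12\sum_i\mathbb E\,q_i(\beta_i^2-u_i^2)\Big\}.$$
The superlevel sets in $u$ are closed, convex and bounded in $L^2$, hence weakly compact. So Fact 2 allows us to exchange $\inf_{q,x}$ and $\sup_u$. The infimum over $q$ then restricts $(\beta,u)$ to the convex set
$$\mathcal K=\big\{(\beta,u):\ \mathbb E[u_i^2\mid X_i]^{1/2}\le\beta_i(X_i)\le1\ \text{for all }i\big\}.$$
Since $\mathcal M$ is jointly concave in $(\beta,u)$, the infimum in (9) is concave in $\beta$. A second application of Fact 2, justified in the same way, gives
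$$P^*=\sup_{\mathcal K}\inf_{\mathcal X}\mathcal M=\inf_{\mathcal X}\sup_{\mathcal K}\mathcal M.\tag{14}$$

**Step 2: Interpolation.** Fix $\rho\in(0,1)$. Add $\frac{\rho m}2\|x\|_2^2$ to $F$, and add $\rho$ to $\sigma$. This changes $P$ in $L^1$, and $P^*$ by (14), by at most $(1+\sqrt\Lambda)\rho m$. It therefore suffices to prove an $o(m)$ bound when $F$ is $\rho m$-strongly convex and $\rho\le\sigma\le2$.

Fix $M<\infty$. A *substitute* for row $i$ consists of:

- a weight function $\beta_i$, with its Gaussian vector $\xi_i$;
- a deterministic convex $K$-Lipschitz function $F_i$ on $\mathbb R^n$;
- a pair $(\zeta_i,r_i)$ with $r_i\ge0$ and $\mathbb E(\zeta_i^2+r_i^2)\le M$, which is a function of $X_i$, $\omega_i$ and an extra independent uniform variable.

Given substitutes for the first $k$ rows, let
$$P_k=\min_x\Big\{F(x)+\sum_{i\le k}F_i(x)+\Big\langle\sigma\sqrt m\,h+\sum_{i\le k}\xi_i,\,x\Big\rangle+\ell_{(r_1,\dots,r_k,0,\dots,0)}\big(\zeta_1,\dots,\zeta_k,\langle X_{k+1},x\rangle,\dots,\langle X_m,x\rangle\big)\Big\}.$$
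Then $P_0=P$, and
$$P_m=\min_x\Big\{F(x)+\sum_iF_i(x)+\langle\xi(\beta),x\rangle\Big\}+\ell_r(\zeta).\tag{15}$$

**Lemma 1 (Exchange of One Row).** *We have $\operatorname{Var}P\le Cm$. Moreover, given substitutes for the rows $j<i$, there exist*

- *a deterministic matrix $R$ with $0\preceq R\preceq I_n/(\rho m)$,*
- *a random vector $\tilde x\in\mathbb B_2^n$, and*
- *a random flat loss $\Psi$ on $\mathbb R$ with $\Psi(0)=0$,*

*such that every substitute for row $i$ satisfies*
$$\mathbb EP_i-\mathbb EP_{i-1}=\mathbb E\Psi_{r_i}(\zeta_i)-\mathbb E\Psi_Q(\tilde Z)+\mathbb EF_i(\tilde x)-\tfrac12\mathbb E\,\beta_i^2Q+o(1).\tag{16}$$
*Here $Q=X_i^TRX_i$ and $\tilde Z=\langle X_i,\tilde x\rangle$, and the three objects $\Psi$, $\tilde x$ and $(X_i,\zeta_i,r_i)$ are independent. The constant $C$ and the bound on the $o(1)$ term depend only on $p,K,\Lambda,\rho,M$.*

*Proof.* See Appendix C. ∎

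By the variance bound, it remains to compare $\mathbb EP$ with $P^*$.

**Step 3: Lower bound.** Fix $(\beta,u)\in\mathcal K$, and put $\bar u_i=\mathbb E[u_i\mid X_i,\omega_i]$. We choose the substitutes in order, using the given $\beta_i$.

With the help of the extra uniform variable, write $\bar u_i=b(X_i,\Theta)$, where $\Theta$ is uniform and independent of $X_i$, and $b$ is the conditional quantile function. Let $a$ be the conditional quantile function of $\tilde Z$ given $X_i$, and take $\theta$ from Fact 5. Set
$$\zeta_i=a(X_i,\Theta),\qquad r_i=Q,\qquad F_i(x)=\mathbb E\theta_{X_i}(\langle X_i,x\rangle)-\mathbb E\theta_{X_i}(\zeta_i)+\tfrac12\mathbb E\,\beta_i^2r_i.$$
This is a substitute with $M=K^2+K^4\Lambda^2/\rho^2$. Since $(X_i,\zeta_i)$ and $(X_i,\tilde Z)$ have the same law, the right side of (16) is $o(1)$. Hence $\mathbb EP=\mathbb EP_m+o(m)$.

By (7) and the definition of $\mathcal K$,
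$$\mathbb E\ell_r(\zeta)\ge\sum_i\mathbb E\,\bar u_i\zeta_i-\mathbb E\ell^*(u)-\tfrac12\sum_i\mathbb E\,\beta_i^2r_i.$$
Let $x\in\mathcal X$ be the minimizer in (15). Since $\bar u_i\in\partial\theta_{X_i}(\zeta_i)$,
$$\mathbb EF_i(x)\ge\mathbb E\,\bar u_i\big(Z_i(x)-\zeta_i\big)+\tfrac12\mathbb E\,\beta_i^2r_i.$$
Adding these inequalities gives $\mathbb EP_m\ge\mathcal M(x;\beta,u)$. The errors are uniform in $(\beta,u)$, so (14) yields $\mathbb EP\ge P^*-o(m)$.

**Step 4: Upper bound.** Fix $x\in\mathcal X$ and $N\ge1$. The maps $W_i$ are isometries with mutually orthogonal ranges. By Bessel's inequality, there are $D_i\in L^2(\mu_i;\mathbb R^n)$ with $\sum_i\mathbb E\|D_i\|_2^2\le1$ such that, for every $\beta_i$,
$$\mathbb E\langle\xi_i,x\rangle=-\mathbb E\,\beta_i\pi_i,\qquad\text{where }\ \pi_i=-\langle X_i,D_i(X_i)\rangle.$$
Hölder's inequality gives
$$\sum_i\mathbb E|\pi_i|^{4/3}\le\sum_i\big(\mathbb E\|X_i\|_2^4\big)^{1/3}\big(\mathbb E\|D_i\|_2^2\big)^{2/3}\le C_0m,$$
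where $C_0=C_0(K,\Lambda)$. Hence
$$\sum_i\mathbb E(\pi_i-N)_+\le C_0mN^{-1/3}.\tag{17}$$
Let $\bar\pi_i$ be $\pi_i$ clipped to $[0,N]$.

We again choose the substitutes in order. Take $\zeta_i=Z_i(x)$. The expectations in (16) do not depend on how $\zeta_i$ and $\tilde Z$ are coupled given $X_i$. To evaluate them, realize both as conditional quantile functions of one uniform variable.

Let $t\in[-1,1]$ be the right derivative of $\Psi_Q$ at $\tilde Z$, and let $\bar t$ be its average over $\Psi$. Given $X_i$, the variable $\bar t$ is nondecreasing in $\tilde Z$. So Fact 5 provides $\theta$ with $\bar t\in\partial\theta_{X_i}(\zeta_i)$. Set
$$\beta_i^2=\mathbb E[t^2\mid X_i],\qquad r_i=\frac{\bar\pi_i}{\beta_i+N^{-2}},$$
and define $F_i$ by the same formula as in Step 3. This is a substitute with $M=K^2+N^6$.

The number $t$ is a maximizer in (7) for $\Psi_Q(\tilde Z)$. Therefore
$$\Psi_{r_i}(\zeta_i)-\Psi_Q(\tilde Z)\ge t(\zeta_i-\tilde Z)-\tfrac12t^2(r_i-Q).$$
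By the subgradient inequality for $\theta$,
$$\mathbb EF_i(\tilde x)\ge\mathbb E\,\bar t\,(\tilde Z-\zeta_i)+\tfrac12\mathbb E\,\beta_i^2r_i.$$
Together these show that the right side of (16) is at least $-o(1)$. Hence $\mathbb EP\le\mathbb EP_m+o(m)$.

Now evaluate the minimum in (15) at our fixed $x$, noting that $\mathbb EF_i(x)=\frac12\mathbb E\beta_i^2r_i$. Let $u$ be a measurable maximizer in (7) for $\ell_r(\zeta)$, and put $\alpha_i=\mathbb E[u_i^2\mid X_i]^{1/2}$. Then
$$\mathbb EP_m\le\mathcal M(x;\beta,u)+\tfrac12\sum_i\mathbb E\,r_i(\beta_i^2-\alpha_i^2).$$
Define $\beta_i'=\alpha_i$ where $\pi_i>0$, and $\beta_i'=1$ elsewhere. Then $(\beta',u)\in\mathcal K$. The inequality $\frac12(b^2-\alpha_i^2)\le b(b-\alpha_i)$, with $b=\beta_i+N^{-2}$, gives
$$\tfrac12r_i(\beta_i^2-\alpha_i^2)\le\bar\pi_i(\beta_i+N^{-2}-\alpha_i).$$
Checking the two signs of $\pi_i$ separately, we obtain
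$$-\beta_i\pi_i+\tfrac12r_i(\beta_i^2-\alpha_i^2)\le-\beta_i'\pi_i+(\pi_i-N)_++N^{-1}.$$
With (17), this gives
$$\mathbb EP\le\sup_{\mathcal K}\mathcal M(x;\cdot)+(C_0+1)N^{-1/3}m+o(m).$$
The error is uniform in $x$. Take the infimum over $x$, use (14), and let $m\to\infty$ and then $N\to\infty$. This proves Theorem 1. ∎

## Appendix C: Proof of Lemma 1

Constants in this appendix may depend on $p,K,\Lambda,\rho,M$.

Let $H(x,z)$ be the objective of $P_{i-1}$, with $\langle X_i,x\rangle$ replaced by a free scalar $z$. For $y\in\mathbb R^n$, put
$$V(z,y)=\min_x\{H(x,z)+\langle y,x\rangle\},$$
and let $x(z,y)$ be the minimizer. The function $V$ is convex and $1$-Lipschitz in $z$. It is concave in $y$, with gradient $x(z,y)$. By Fact 1,
$$\|x(z,y)-x(z,y')\|_2\le\frac{\|y-y'\|_2}{\rho m},\qquad\|x(z,y)-x(0,y)\|_2^2\le\frac{2|z|}{\rho m}.\tag{18}$$
Set $x_0=x(0,0)$, $V_0=V(0,0)$ and $\Psi(z)=V(z,0)-V_0$. These are independent of row $i$ and of its substitute. Let $\tilde x$ be an independent copy of $x_0$.

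**Step 1: Concentration.** Fix $y$, and apply the Efron–Stein inequality to $V(0,y)$. There are three kinds of independent inputs.

- The total Gaussian field has covariance at most $CmI_n$, and $V$ is $1$-Lipschitz in it. It contributes at most $Cm$.
- Replacing $(\zeta_j,r_j)$ by $(0,0)$ changes $V$ by at most $|\zeta_j|+r_j/2$.
- Replacing a row $X_j$, $j>i$, by zero changes the objective by at most $|\langle X_j,x\rangle|$. By Fact 1, it changes $V$ by at most $|\langle X_j,x^{(j)}\rangle|+\|X_j\|_2^2/(2\rho m)$. Here $x^{(j)}$ is the minimizer without that row, so it is independent of $X_j$.

The last two bounds have bounded second moments. Thus $\operatorname{Var}V(0,y)\le Cm$. The same argument gives $\operatorname{Var}P\le Cm$.

Let $J$ be convex and $1$-Lipschitz. The variance bound still holds after $m^{3/4}J$ is added to $F$. By Fact 1, this addition changes the value by $m^{3/4}J(x(0,y))+O(\sqrt m)$. Hence
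$$\operatorname{Var}J(x(0,y))\le Cm^{-1/2}.\tag{19}$$

**Step 2: The response to a fresh vector is quadratic.** Let $\vartheta=(\log m)^{-1/4}$. Let $\mathbb E'$ denote expectation over a new standard Gaussian vector $h'$. Define
$$\bar x(y)=\mathbb E'x(0,y+\vartheta\sqrt m\,h'),\qquad T=-\nabla\bar x(0)=-\frac{\mathbb E'[x(0,\vartheta\sqrt m\,h')\,h'^T]}{\vartheta\sqrt m},\qquad R=\mathbb ET.$$
Concavity of $V$ in $y$ and (18) give $0\preceq T\preceq I_n/(\rho m)$.

**Lemma 2.** *Let $Y$ be independent of the random inputs of $H$, and let it satisfy (8) with constant $2K$. Put*
$$\mathcal E(z,t)=V(z,tY)-V(z,0)-t\langle Y,x_0\rangle+\tfrac12t^2Y^TRY.$$
*Then $\sup_{z\in\mathbb R,\,|t|\le1}|\mathcal E(z,t)|/(1+|z|)\to0$ in $L^2$, uniformly over all admissible data.*

*Proof.* We have
$$\partial_t\mathcal E=\langle Y,x(z,tY)-x_0\rangle+tY^TRY.$$
We first show that this tends to zero in probability for each fixed $z$, uniformly in $|t|\le1$. Since $\mathbb P\{\|Y\|_2>B\sqrt m\}\le C/B^2$, we may set $Y=0$ on this event for a fixed $B$. This preserves (8). There are three errors to control.

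*(a) Smoothing.* Let $d(y)=x(z,y)-\bar x(y)$. By (18), for every $y$,
$$\|d(y)\|_2\le\vartheta\sqrt\Lambda/\rho+\sqrt{2|z|/(\rho m)}=o(1).$$
The vector $d(tY)$ is obtained from $d(0)$ by shifting $h$ by $tY/(\sigma\sqrt m)$. Given $Y$, the Gaussian likelihood ratio of this shift has $L^2$ norm at most $e^{B^2/(2\rho^2)}$. Therefore
$$\mathbb E|\langle Y,d(tY)\rangle|\le e^{B^2/(2\rho^2)}\big(\mathbb E\langle Y,d(0)\rangle^2\big)^{1/2}=o(1),$$
because $d(0)$ is independent of $Y$. Using this at $(z,t)$ and at $(0,0)$, we may replace $x(z,tY)-x_0$ by $\bar x(tY)-\bar x(0)$.

*(b) Linearization.* Put $b=tY/(\vartheta\sqrt m)$. A change of measure in $h'$ gives
$$\langle Y,\bar x(tY)-\bar x(0)\rangle+tY^TTY=\mathbb E'\langle U,Z\rangle,$$
where
$$U=Y\big(e^{\langle b,h'\rangle-\|b\|_2^2/2}-1-\langle b,h'\rangle\big),\qquad Z=x(0,\vartheta\sqrt m\,h').$$
Regard $U$ and $Z$ as independent random elements of the Hilbert space of square-integrable functions of $h'$. Then $Z$ has norm at most one. For an independent copy $U'$, the inner product in this space satisfies
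$$|\langle U,U'\rangle|=\big|\langle Y,Y'\rangle\big(e^{\langle b,b'\rangle}-1-\langle b,b'\rangle\big)\big|\le\frac{e^{B^2/\vartheta^2}}{\vartheta^4m^2}\,|\langle Y,Y'\rangle|^3.$$
By (8),
$$\mathbb E\langle Y,Y'\rangle^6\le(B^2m)^{6-p}\,\mathbb E|\langle Y,Y'\rangle|^p\le C_B\,m^{6-p/2}.$$
Thus $\mathbb E\langle U,U'\rangle^2\le m^{2-p/2+o(1)}$, which tends to zero because $p>4$. By Fact 4, the linearization error tends to zero in $L^2$.

*(c) Replacing $T$ by $R$.* For a fixed matrix $S$,
$$\langle T,S\rangle=-(\vartheta\sqrt m)^{-1}\,\mathbb E'\langle x(0,\vartheta\sqrt m\,h'),Sh'\rangle.$$
Apply (19) to a linear function for each fixed $h'$, and use Minkowski's inequality. The standard deviation of $\langle T,S\rangle$ is then at most $C\vartheta^{-1}m^{-1/4}\|S\|$. We use this with $S=T'-R$, where $T'$ is an independent copy of $T$, so that $\|S\|\le1/(\rho m)$. Fact 4, applied to $YY^T$ and $T-R$, gives
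$$\mathbb E\big(Y^T(T-R)Y\big)^2\le\big(\mathbb E\langle Y,Y'\rangle^4\big)^{1/2}\big(\mathbb E\langle T-R,T'-R\rangle^2\big)^{1/2}\le Cm\cdot C\vartheta^{-1}m^{-5/4}=o(1).$$

This proves the claim about $\partial_t\mathcal E$. We now return to the untruncated $Y$. By (18),
$$|\partial_t\mathcal E|\le\|Y\|_2\sqrt{2|z|/(\rho m)}+2\|Y\|_2^2/(\rho m).\tag{20}$$
The variable $\|Y\|_2^2/m$ is bounded in $L^{p/2}$, and $p/2>2$. Integrating in $t$ therefore shows that $\sup_t|\mathcal E(z,t)|\to0$ in $L^1$ for each fixed $z$.

Since $\mathcal E$ is $2$-Lipschitz in $z$, a finite net extends this to bounded sets of $z$. For large $|z|$, (20) controls the ratio $|\mathcal E|/(1+|z|)$. So the supremum in the lemma tends to zero in probability. It is at most $C(1+\|Y\|_2^2/m)$, so it also tends to zero in $L^2$. ∎

**Step 3: Inserting the row.** Since $H$ is $1$-Lipschitz in $z$, Fact 2 gives
$$P_{i-1}=\min_{x,z}\{H(x,z)+|\langle X_i,x\rangle-z|\}=\min_z\max_{|t|\le1}\{V(z,tX_i)-tz\}.$$
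Apply Lemma 2 with $Y=X_i$. Without the error term, the right side becomes
$$V_0+\min_z\{\Psi(z)+\operatorname{hub}_Q(\langle X_i,x_0\rangle-z)\}=V_0+\Psi_Q(\langle X_i,x_0\rangle).$$
The equality holds because $\Psi$ is $1$-Lipschitz.

To discard the error, we need minimizers in $z$ that are bounded in $L^2$ for both problems. The second problem has one within distance $Q$ of $\langle X_i,x_0\rangle$. For the first, take $z=\langle X_i,x_1\rangle$, where $x_1$ is the minimizer for $P_{i-1}$. Fact 1 gives
$$\rho m\|x_1-x_0\|_2^2\le2|\langle X_i,x_0\rangle|+\|X_i\|_2\|x_1-x_0\|_2,$$
and hence $|z|\le C(|\langle X_i,x_0\rangle|+\|X_i\|_2^2/m)$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathbb EP_{i-1}=\mathbb EV_0+\mathbb E\Psi_Q(\langle X_i,x_0\rangle)+o(1).$$

It remains to decouple $\Psi$ from $x_0$. For a deterministic flat loss $\chi$ on $\mathbb R$ with $\chi(0)=0$, let
$$J_\chi(x)=\mathbb E_{X_i}\chi_Q(\langle X_i,x\rangle).$$
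This function is convex and $K$-Lipschitz. If two such losses differ by at most $1/B$ on $[-B,B]$, the corresponding functions differ by at most $C/B$ on $\mathbb B_2^n$, because $|\langle X_i,x\rangle|+Q$ has a bounded second moment.

By the Arzelà–Ascoli theorem, the family $\{J_\chi\}$ therefore has finite uniform nets whose sizes do not depend on $m$. Then (19) gives $\mathbb E\sup_\chi|J_\chi(x_0)-\mathbb EJ_\chi(x_0)|=o(1)$. Taking $\chi=\Psi$, we obtain
$$\mathbb EP_{i-1}=\mathbb EV_0+\mathbb E\Psi_Q(\tilde Z)+o(1).\tag{21}$$

**Step 4: Inserting the substitute.** By (7),
$$P_i=\min_{|z-\zeta_i|\le r_i}\Big\{\min_x\big[H(x,z)+\langle\xi_i,x\rangle+F_i(x)\big]+\frac{(z-\zeta_i)^2}{2r_i}\Big\}.$$
By Fact 1, the inner minimum equals $V(z,\xi_i)+F_i(x(z,\xi_i))+O(1/m)$. By (18), we may replace $F_i(x(z,\xi_i))$ by $F_i(x_0)$. The supremum of the resulting error over the stated range of $z$ is $o(1)$ in $L^1$.

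The vector $\xi_i$ is Gaussian with covariance at most $K^2I_n$, so Lemma 2 applies to $Y=\xi_i$. Since $|\zeta_i|+r_i$ is bounded in $L^2$,
$$P_i=V_0+\Psi_{r_i}(\zeta_i)+F_i(x_0)+\langle\xi_i,x_0\rangle-\tfrac12\xi_i^TR\,\xi_i+o(1)\quad\text{in }L^1.$$
Finally, $\mathbb E\langle\xi_i,x_0\rangle=0$ and $\mathbb E\,\xi_i^TR\,\xi_i=\mathbb E\,\beta_i^2Q$. Taking expectations and subtracting (21) proves (16). ∎
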